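# GLOBAL CONVERGENCE OF SMOOTHING MAJORIZATION FOR $l_2$-$l_p$ LOW RANK RECOVERY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove that smoothing majorization for $l_2$-$l_p$ matrix minimization, with $p\in(0,1)$, recovers the true low rank matrix from an arbitrary initial matrix. The smoothing variable has to start large and to carry a suitable weight in the majorization function. For a matrix of rank $r$ and condition number $\kappa$, the restricted isometry property of order $O(r\log 2\kappa)$ with any fixed constant $\delta<1$ suffices. Hence $O((m+n)r\log 2\kappa)$ Gaussian measurements suffice. The convergence is linear, the rank need not be known, and the recovery is stable under noise. The proof rests on a new Lyapunov function that bounds the number of large singular values by the length of the path of the Lagrange multipliers.

**Key Words.** Low rank recovery, $l_2$-$l_p$ minimization, smoothing method, majorization method, global convergence, restricted isometry property.

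## 1. Introduction

The *low rank recovery problem* asks for a matrix $M\in\mathbb R^{m\times n}$, $m\le n$, of rank $r$, given $q$ linear measurements $b=\mathcal A(M)$. Its usual convex model is

$$\text{minimize }\ \|X\|_*\quad\text{subject to }\ \mathcal A(X)=b. \tag{1.1}$$

The operator $\mathcal A$ has the *restricted isometry property* (RIP) of order $k$ with constant $\delta$ if

$$(1-\delta)\|L\|_F^2\le\|\mathcal A(L)\|_2^2\le(1+\delta)\|L\|_F^2\quad\text{whenever }\operatorname{rank}L\le k .$$

Problem (1.1) recovers $M$ under a RIP of order $O(r)$, which holds for $O(nr)$ Gaussian measurements [2, 3]. A closer approximation of the rank leads to the $l_2$-$l_p$ model

$$\text{minimize }\ \tfrac12\|\mathcal A(X)-b\|_2^2+\tfrac{\tau}{p}\sum_{i=1}^m\sigma_i(X)^p,\qquad 0<p<1, \tag{1.2}$$

which is NP-hard already for diagonal matrices [4]. In computations its penalty is commonly replaced by $\tau f(\epsilon,X)$, where

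$$f(\epsilon,X):=\tfrac1p\operatorname{trace}(XX^T+\epsilon^2I)^{p/2}.$$

Lu, Zhang and Wu [1] proposed to treat $\epsilon$ as a variable and to minimize a quadratic majorization of $f$ in $(\epsilon,X)$. Their experiments recover $M$. Their convergence theorem, however, concerns a scalar necessary condition that $X=0$ also satisfies. This leaves open whether such a method provably finds $M$.

For $p=1$, global recovery by smoothing and reweighting is known for vectors [5] and for matrices [6, 7], with global linear rates in the recent work [8]. For $p<1$, the benefit of reducing $\epsilon$ gradually was observed in [9]. The matrix theory gives stationarity of accumulation points [6], error bounds that depend on the unknown limit of $\epsilon$ [10], and fast convergence once an iterate is close to $M$ [11, 12].

The closest global results are for vectors. Mohimani et al. [13] analyze a graduated smoothing of the $l_0$ function under a condition involving the norm of the whole measurement matrix. Wang, Liu and Zhang [14] follow a regularization path when the restricted curvature of the loss dominates the concavity of the penalty. Here the concavity exceeds the restricted curvature by a factor of order $mn/q$, which is unbounded.

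In this paper we give the smoothing variable of [1] its own proximal weight and prove global recovery for every $p\in(0,1)$. Let $\kappa=\sigma_1(M)/\sigma_r(M)$, let $n_l$ be the number of singular values of $M$ in $(2^{-l-1}\sigma_1(M),\,2^{-l}\sigma_1(M)]$, and put

$$\hat r:=\Big(\sum_{l\ge0}\sqrt{n_l}\Big)^2,\qquad\text{so that}\qquad r\le\hat r\le r\min\{r,\ \log_2 2\kappa\}. \tag{1.3}$$

*Under a RIP of order $C(p,\delta)\,\hat r$ with any $\delta<1$, the iterates converge linearly to $M$ from every initial matrix.* To our knowledge, this is the first global recovery theorem for a smoothed Schatten-$p$ method with $p<1$ at a nearly optimal number of measurements. For bounded $\kappa$ the number has optimal order.

As in [14], we must keep the iterates in the region where the RIP is informative. But the iterates have full rank, and their singular vectors rotate, so there is no support whose growth could be counted. Descent of the objective bounds the number of singular values above $\epsilon$ only by a multiple of $r\,mn/q$. We remove the factor $mn/q$ by showing that the distance between the multiplier and a monotone envelope of the gradient is almost nonincreasing (Lemma 4.3).

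Section 2 collects properties of the smoothing function. Section 3 proves an error bound and uses it to obtain a joint model without spurious local minimizers. Section 4 presents the method and the main result, Theorem 4.1. Section 5 applies it to matrix sensing and shows that $\epsilon$ cannot be reduced much faster. Section 6 concludes.

## 2. The Smoothing Function

From now on $\|\cdot\|$ is the Euclidean or Frobenius norm, and $\sigma_1\ge\sigma_2\ge\cdots$ are singular values. We use Mirsky's inequality $\sum_i(\sigma_i(X)-\sigma_i(X'))^2\le\|X-X'\|^2$ and Weyl's inequality $\sigma_{i+j-1}(X+X')\le\sigma_i(X)+\sigma_j(X')$; see [15]. For an odd function $\chi$ and a singular value decomposition $X=\sum_i\sigma_iu_iv_i^T$, we write $\chi(X):=\sum_i\chi(\sigma_i)u_iv_i^T$.

### 2.1 Properties of the smoothing function

Define

$$\phi(t):=\frac{(1+t^2)^{p/2}-1}{p},\qquad g(t):=\phi'(t)=t(1+t^2)^{p/2-1},\qquad S(t):=t-g(t).$$

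Since $g'(t)=(1+t^2)^{p/2-2}(1-(1-p)t^2)$, the function $g$ is 1-Lipschitz and has its maximum at $t_*:=(1-p)^{-1/2}>1$. Its *monotone envelope* is the odd function given by

$$h(t):=g(\min\{t,t_*\}),\qquad t\ge0.$$

It is nondecreasing and 1-Lipschitz, and $h\ge g$ on $[0,\infty)$. For $t,\nu>0$ and $\vartheta\ge1$, direct calculation gives

$$g(t)\le\min\{t,t^{p-1}\}\le1,\quad p\phi(t)\le tg(t)\le2\phi(t),\quad \tfrac14\min\{t^2,1\}\le\phi(t)\le\min\{t,\tfrac12t^2\}, \tag{2.1}$$

$$\vartheta^{p-1}g(t)\le g(\vartheta t)\le\vartheta g(t), \tag{2.2}$$

$$|\phi(t)-\phi(\nu)|\le\tfrac1p|t^p-\nu^p|\le\tfrac1p\nu^{p-1}|t-\nu|. \tag{2.3}$$

The next two lemmas are standard; for the first, compare [16].

**Lemma 2.1** *If $\chi$ is odd and $L$-Lipschitz, then $\|\chi(X')-\chi(X)\|\le L\|X'-X\|$. If also $\chi$ is nondecreasing and $L=1$, then*

$$\|\chi(X')-\chi(X)\|^2\le\langle\chi(X')-\chi(X),X'-X\rangle .$$

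**Proof.** For $\Xi(X)=\begin{pmatrix}0&X\\X^T&0\end{pmatrix}$ we have $\chi(\Xi(X))=\Xi(\chi(X))$. Take orthonormal eigenpairs $(\lambda_i',x_i')$ of $\Xi(X')$ and $(\lambda_j,x_j)$ of $\Xi(X)$. In these two bases, $\chi(\Xi(X'))-\chi(\Xi(X))$ has entries $(\chi(\lambda_i')-\chi(\lambda_j))\langle x_i',x_j\rangle$. Both assertions follow entry by entry. □

Put $W(\epsilon,X):=(XX^T+\epsilon^2I)^{p/2-1}$.

**Lemma 2.2** *Let $\epsilon>0$, $W=W(\epsilon,X)$, $\rho=\epsilon^{p-2}$ and $\omega\ge m$. For all $(\epsilon',X')$,*

$$f(\epsilon',X')\le f(\epsilon,X)+\langle WX,X'-X\rangle+\epsilon\operatorname{trace}(W)(\epsilon'-\epsilon)+\tfrac\rho2\big[\|X'-X\|^2+\omega(\epsilon'-\epsilon)^2\big]. \tag{2.4}$$

**Proof.** The function $A\mapsto\operatorname{trace}A^{p/2}$ is concave on positive semidefinite matrices. Hence

$$f(\epsilon',X')\le f(\epsilon,X)+\tfrac12\langle W,\ X'X'^T-XX^T+(\epsilon'^2-\epsilon^2)I\rangle.$$

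Expand the right side, and use $W\preceq\rho I$ and $\operatorname{trace}W\le m\rho$. □

### 2.2 The smoothing model

Fix $\mu\ge0$ such that $\mathcal A\mathcal A^*+\mu I$ is invertible. Taking $\tau=\mu\epsilon^{2-p}$, we consider

$$(\mathbf P_\epsilon)\qquad\text{minimize }\ \tfrac12\|\mathcal A(X)-b\|^2+\mu\epsilon^{2-p}f(\epsilon,X).$$

For $\mu=0$ this means minimizing $f$ subject to $\mathcal A(X)=b$.

To treat both cases together, let $\mathcal H:=\mathbb R^{m\times n}\times\mathbb R^q$ and $\mathcal B(X,e):=\mathcal A(X)+\sqrt\mu\,e$. A matrix $L$ is identified with $(L,0)$. The singular values of $Y=(Y_\circ,e)\in\mathcal H$ are by definition those of $Y_\circ$. We set

$$\Phi(Y):=\sum_i\phi(\sigma_i(Y))+\tfrac12\|e\|^2,$$

$$g(Y):=(g(Y_\circ),e),\qquad h(Y):=(h(Y_\circ),e),\qquad S(Y):=Y-g(Y)=(S(Y_\circ),0).$$

Lemma 2.1 remains valid for these maps $g$ and $h$. Lemma 2.2 with $\epsilon=\epsilon'=1$ gives

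$$\Phi(Y+V)\le\Phi(Y)+\langle g(Y),V\rangle+\tfrac12\|V\|^2. \tag{2.5}$$

Let $e(X):=(b-\mathcal A(X))/\sqrt\mu$, with $e(X):=0$ if $\mu=0$. The substitution $Y=(X,e(X))/\epsilon$ turns $(\mathbf P_\epsilon)$ into the minimization of $\Phi(Y)$ subject to $\mathcal BY=b/\epsilon$.

Let $\mathcal P$ be the orthogonal projector onto $\ker\mathcal B$, and let $\mathcal Q:=I-\mathcal P$. Thus $\|\mathcal QY\|=\|(\mathcal A\mathcal A^*+\mu I)^{-1/2}\mathcal BY\|$. We assume the following condition, which is verified in Section 5.

**Assumption (R).** *There are an integer $s$ with $4s\le m$ and numbers $\alpha\in(0,1]$, $K\ge1$ such that*

$$\frac\alpha K\|L\|^2\le\|\mathcal QL\|^2\le\alpha\|L\|^2\quad\text{for all matrices }L\text{ of rank at most }4s.$$

One may think of $\alpha$ as $q/(mn)$. In Sections 2–4, the letters $c,C$ denote positive constants that depend **only on $p$ and $K$**.

If $Z=\mathcal QZ$ and $L$ is a best rank $s$ approximation of $Z_\circ$, then $\|L\|^2=\langle\mathcal QL,Z\rangle\le\sqrt\alpha\|L\|\|Z\|$. Therefore

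$$\Big(\sum_{i\le s}\sigma_i(Z)^2\Big)^{1/2}\le\sqrt\alpha\,\|Z\|\qquad\text{whenever }Z=\mathcal QZ. \tag{2.6}$$

**Definition 2.3** *A point $Y\in\mathcal H$ is* thin *if $\sigma_{2s}(Y)\le1/6$.*

## 3. Error Bound Analysis

We allow noise. Let $b=\mathcal A(M)+z$ with $1\le r=\operatorname{rank}M\le s$, and put $\xi:=\|(\mathcal A\mathcal A^*+\mu I)^{-1/2}z\|$. Fix $\epsilon>0$ and $Y$ with $\mathcal BY=b/\epsilon$. Write $N:=M/\epsilon$, $\nu_i:=\sigma_i(N)$ and $y_i:=\sigma_i(Y)$. Define $\eta>0$ by

$$\eta^2:=\sum_{i\le r}\psi(\alpha\nu_i)+\frac{\alpha\xi^2}{\epsilon^2},\qquad\psi(t):=\min\{t,t^{2p-2}\}\le1. \tag{3.1}$$

A singular value of $M$ contributes substantially to $\eta$ only when it is comparable with $\epsilon/\alpha$.

Let $\Lambda:=384K/p$, and let $d$ be the number of indices with $\alpha\nu_i>\Lambda$. Split $N=N_1+N_2$, where $N_1$ consists of the first $d$ singular triples. Put

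$$H:=Y-N_1,\qquad B:=\Phi(Y)-\sum_{i\le d}\phi(y_i),$$

$$E:=\alpha B+\eta^2,\qquad \Delta:=\alpha(\Phi(Y)-\Phi(N)).$$

We have $\alpha\le1$, $t+t^2\le C\psi(t)$ on $(0,\Lambda]$, and $\|\mathcal QH\|\le\xi/\epsilon+\sqrt\alpha\|N_2\|$. It follows that

$$\sum_{i\le d}\nu_i^{2p-2}\le\eta^2,\qquad\alpha\Phi(N_2)+\alpha^2\|N_2\|^2+\alpha\|\mathcal QH\|^2\le C\eta^2. \tag{3.2}$$

By (2.3), (3.2) and Mirsky's inequality, every $U\in\mathcal H$ satisfies

$$\sum_{i\le d}|\phi(\sigma_i(U))-\phi(\nu_i)|\le\frac\eta p\|U-N_1\|. \tag{3.3}$$

**Lemma 3.1** *If $Y$ is thin, then*

(1) $\alpha\|H\|+\alpha\|Y-N\|+\sqrt\alpha\,\|g(Y)\|\le C\sqrt E$;

(2) $|\Delta-\alpha B|\le C\eta\sqrt E$;

(3) $\sqrt E\le C(\|\mathcal Pg(Y)\|+\eta)$.

**Proof.** (1) Let $Y_1$ consist of the first $2s$ singular triples of $Y_\circ$, and let $Y_2=Y-Y_1$. Thinness and (2.1) give $\|Y_2\|^2\le4B$. Applying (R) to $Y_1-N_1=H-Y_2$, we obtain

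$$\sqrt\alpha\|H\|\le\sqrt K(\|\mathcal QH\|+\|Y_2\|)+\|Y_2\|\le\sqrt K(\|\mathcal QH\|+4\sqrt B).$$

With (3.2), this yields

$$\alpha^2\|H\|^2\le32K\alpha B+C\eta^2, \tag{3.4}$$

and bounds the first two terms in (1).

For $i\le d$, the cases $y_i\ge\nu_i/2$ and $y_i<\nu_i/2$ show that $g(y_i)\le2\nu_i^{p-1}+2|y_i-\nu_i|/\nu_i$. Thus

$$\Big(\sum_{i\le d}g(y_i)^2\Big)^{1/2}\le2\eta+\frac{2\alpha}{\Lambda}\|H\|. \tag{3.5}$$

The remaining part of $\|g(Y)\|^2$ is at most $2B$, because $g^2\le2\phi$. This proves (1).

(2) We have $\Delta-\alpha B=\alpha\sum_{i\le d}(\phi(y_i)-\phi(\nu_i))-\alpha\Phi(N_2)$. Apply (3.2), (3.3), part (1) and $\eta\le\sqrt E$.

(3) Let $u_i,v_i$ be the singular vectors of $Y_\circ$. Then

$$N_1v_i=y_iu_i-H_\circ v_i,\qquad N_1^Tu_i=y_iv_i-H_\circ^Tu_i,\qquad\sum_{i>d}y_i^2\le\|H\|^2.$$

The pseudoinverse satisfies $N_1=N_1N_1^\dagger N_1$ and $\sigma_1(N_1^\dagger)\le\alpha/\Lambda$. Consequently

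$$\sum_{i>d}|u_i^TN_1v_i|\le\frac\alpha\Lambda\sum_{i>d}\|N_1^Tu_i\|\,\|N_1v_i\|\le\frac{4\alpha}\Lambda\|H\|^2.$$

Now expand $\langle g(Y),H\rangle=\sum_ig(y_i)u_i^TH_\circ v_i+\|e\|^2$. For $i\le d$ use (3.5). For $i>d$ use $u_i^TH_\circ v_i=y_i-u_i^TN_1v_i$, together with $tg(t)\ge p\phi(t)$ and $g\le1$. We get

$$\langle g(Y),H\rangle\ge pB-2\eta\|H\|-\frac{6\alpha}\Lambda\|H\|^2.$$

On the other hand,

$$\langle g(Y),H\rangle\le\|\mathcal Pg(Y)\|\|H\|+\|g(Y)\|\|\mathcal QH\|.$$

Multiply by $\alpha$. By (3.4) and the choice of $\Lambda$, we have $6\alpha^2\|H\|^2/\Lambda\le\frac p2\alpha B+C\eta^2$. Part (1) and (3.2) then give $\alpha B\le C(\|\mathcal Pg(Y)\|+\eta)\sqrt E$. Adding $\eta^2\le\eta\sqrt E$ proves (3). □

Assumption (R) does not exclude spurious local minimizers. For example, let $m=n$, $\mu=0$, $\ker\mathcal A=\operatorname{span}\{I\}$ and $M=\operatorname{Diag}(1,0,\dots,0)$. Then (R) holds with $\alpha=1$, $K=2$ and $s=\lfloor n/8\rfloor$. Yet $\sum_i\sigma_i(M+tI)^p=|1+t|^p+(n-1)|t|^p$ has a strict local minimum at $t=-1$, and a nearby local minimum persists for small $\epsilon$.

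When $s$ is large compared with $r/\alpha$, a variable $\epsilon$ can remove all such points.

**Theorem 3.1** *Let $\mu=0$ and $z=0$. There is $C_*=C_*(p,K)$ such that, if $C_*r/\alpha\le\lambda\le s/37$, the function*

$$G(\epsilon,X):=\operatorname{trace}(XX^T+\epsilon^2I)^{p/2}-(m-\lambda)\epsilon^p$$

*on $\{\epsilon\ge0,\ \mathcal A(X)=b\}$ has no stationary point with $\epsilon>0$. Its only local minimizer is $(0,M)$.*

**Proof.** At a stationary point with $\epsilon>0$, the matrix $Y=X/\epsilon$ satisfies

$$\mathcal Pg(Y)=0,\qquad\sum_i\big[1-(1+y_i^2)^{p/2-1}\big]=\lambda.$$

A summand with $y_i>1/6$ exceeds $1/74$, so $Y$ is thin. Lemma 3.1(3) gives $\alpha B\le C\eta^2\le Cr$. Each summand is at most $\min\{1,y_i^2\}$, so $\lambda\le r+4B\le Cr/\alpha$. This is impossible for large $C_*$.

If $X$ has rank $j$, then $G(\epsilon,X)=G(0,X)+(\lambda-j)\epsilon^p+O(\epsilon^2)$. A local minimizer $(0,X)$ therefore has $j\le\lambda\le s$, and (R) forces $X=M$. Finally, $G$ is continuous and $G\ge\max\{\lambda\epsilon^p,\sigma_1(X)^p\}$, so a minimizer exists. □

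For Gaussian measurements, the hypothesis of Theorem 3.1 asks for $q$ of order $n\sqrt{mr}$. To reach order $n\hat r$, we use the dynamics of the method.

## 4. The Majorization Method and Its Global Convergence

**The majorization method**

**Step 0.** Choose $\beta\in(0,1/6]$ and any $X^0$, with $\mathcal A(X^0)=b$ if $\mu=0$. Choose a positive $\epsilon_0\ge\|(X^0,e(X^0))\|$. Set $\omega:=m/\beta$ and $k:=0$.

**Step 1.** Put $\rho_k:=\epsilon_k^{p-2}$, $W_k:=W(\epsilon_k,X^k)$ and $\bar X^k:=X^k-W_kX^k/\rho_k$. Compute

$$X^{k+1}=\bar X^k+\mathcal A^*(\mathcal A\mathcal A^*+\mu I)^{-1}\big(b-\mathcal A(\bar X^k)\big),\qquad\epsilon_{k+1}=\epsilon_k\Big(1-\frac{\operatorname{trace}W_k}{\omega\rho_k}\Big). \tag{4.1}$$

**Step 2.** Increase $k$ by one and return to Step 1.

Let $\hat f^k$ be the right side of (2.4) at $(\epsilon_k,X^k)$. The pair (4.1) minimizes $\frac12\|\mathcal A(X)-b\|^2+\tau_k\hat f^k(\epsilon,X)$ with $\tau_k=\mu/\rho_k$. For $\mu=0$ it minimizes $\hat f^k$ subject to $\mathcal A(X)=b$. This is the step of [1] with an explicit $\rho_k$ and two changes: the weight $\omega$ replaces $1$, and $\tau_k\rho_k$ is held fixed. For $\mu=0$ and a prescribed geometric sequence $\epsilon_k$, the update of $X$ is the sIRLS-$p$ step of [6].

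Put

$$Y^k:=\frac{(X^k,e(X^k))}{\epsilon_k},\qquad V^k:=-\mathcal Pg(Y^k),\qquad Z^k:=\mathcal Qg(Y^k),\qquad\vartheta_k:=\frac{\epsilon_k}{\epsilon_{k+1}}.$$

We call $Z^k$ the *multiplier*. The update of $X$ projects $(\bar X^k,0)=\epsilon_kS(Y^k)$ onto $\{U:\mathcal BU=b\}$. Hence

$$Y^{k+1}=\vartheta_k(Y^k+V^k)=\vartheta_k\big(S(Y^k)+Z^k\big),\qquad\|Y^0\|\le1. \tag{4.2}$$

Always $1\le\vartheta_k\le1+2\beta\le4/3$. If $Y^k$ is thin, at least $m/2$ eigenvalues of $W_k/\rho_k$ exceed $1/2$, and so

$$\epsilon_{k+1}\le(1-\beta/4)\epsilon_k. \tag{4.3}$$

Write $\beta=\gamma\alpha$ with $\gamma\le1/6$, and $\Gamma:=\sqrt{\hat r}/\gamma$. The quantities of Section 3 at $(\epsilon_j,Y^j)$ carry the index $j$. In Lemmas 4.1–4.3 we assume that

$$Y^0,\dots,Y^k\text{ are thin}\qquad\text{and}\qquad\epsilon_k\ge\xi\sqrt{\alpha/r}. \tag{4.4}$$

In their proofs we omit the index $j<k$ when considering one step, and a prime denotes the index $j+1$.

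### 4.1 Decrease of the energy

**Lemma 4.1** *There is $\gamma_0=\gamma_0(p,K)>0$ such that, for $\gamma\le\gamma_0$, there are numbers $\ell_0,\dots,\ell_k>0$ with $E_j/2\le\ell_j^2\le CE_j$ and*

$$\ell_{j+1}\le\ell_j-c\alpha(\ell_j+\|V^j\|)+\alpha\eta_j,\qquad j<k. \tag{4.5}$$

*Moreover,*

$$\max_{j\le k}\ell_j\le C\sqrt r,\qquad\alpha\sum_{j<k}(\ell_j+\|V^j\|)\le C\Gamma. \tag{4.6}$$

**Proof.** By Lemma 3.1(2), for a sufficiently large $C_1=C_1(p,K)$ the numbers $\ell_j^2:=\Delta_j+C_1\eta_j^2$ lie between $E_j/2$ and $CE_j$. Also $|\Delta_j|\le CE_j$.

Let $U=Y+V$. By (2.5), $\Phi(U)\le\Phi(Y)-\frac12\|V\|^2$. The function $\zeta(t):=\vartheta^2\phi(t)-\phi(\vartheta t)$ vanishes at $0$, and (2.2) gives $0\le\frac{d\zeta}{dt}\le(\vartheta^2-1)g$. Therefore

$$\begin{aligned}\Phi(\vartheta U)-\Phi(\vartheta N)&=\vartheta^2(\Phi(U)-\Phi(N))+\sum_{i\le r}\zeta(\nu_i)-\sum_i\zeta(\sigma_i(U))\\&\le\vartheta^2(\Phi(U)-\Phi(N))+(\vartheta^2-1)\sum_{i\le r}\big(\phi(\nu_i)-\phi(\sigma_i(U))\big)_+ .\end{aligned}$$

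By (3.3), the last sum is at most $\Phi(N_2)+\eta(\|H\|+\|V\|)/p$. This is at most $CE/\alpha$, by (3.2), Lemma 3.1(1) and $\|V\|\le\|g(Y)\|$. Since $\eta'\le\vartheta\eta$ and $\vartheta^2-1\le5\beta$, we obtain

$$\ell'^2\le\ell^2-\tfrac\alpha2\|V\|^2+C\beta\ell^2.$$

Lemma 3.1(3) gives $\|V\|^2\ge c\ell^2-\eta^2$. Apply this to half of the negative term and take $\gamma_0$ small. Then

$$\ell'^2\le\ell^2-c\alpha(\ell^2+\|V\|^2)+\tfrac\alpha4\eta^2.$$

Now (4.5) follows from $\ell'-\ell\le(\ell'^2-\ell^2)/(2\ell)$, $\ \ell(\ell+\|V\|)\le2(\ell^2+\|V\|^2)$ and $\eta\le\sqrt2\,\ell$. We may take $c\le1$ in (4.5).

By (4.4), $\eta_j^2\le2r$ for $j\le k$. Since $\Phi(Y^0)\le1/2$, also $\ell_0\le C\sqrt r$. Induction in (4.5) gives the first bound in (4.6).

For the second, we group the singular values of $M$ dyadically; a similar grouping appears in the analysis of greedy pursuit [17]. As $\psi(t')\le4\psi(t)$ for $t/2\le t'\le t$,

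$$\eta_j\le2\sum_l\sqrt{n_l}\ \psi\big(\alpha2^{-l}\sigma_1(M)/\epsilon_j\big)^{1/2}+\sqrt\alpha\,\xi/\epsilon_j.$$

By (4.3), for each $t>0$ the sum $\sum_{j\le k}\psi(t/\epsilon_j)^{1/2}$ is bounded by two geometric series, and is at most $C/\beta$. Likewise $\sum_{j\le k}1/\epsilon_j\le C/(\beta\epsilon_k)$. Hence $\alpha\sum_{j\le k}\eta_j\le C\Gamma$. Summing (4.5) completes the proof. □

From here on, $\gamma\le\gamma_0$.

### 4.2 The length of the multiplier path

Lipschitz continuity of $g$ would bound a step of the multiplier by a step of the iterate. The next lemma gains a factor $\sqrt\alpha$.

**Lemma 4.2** $\ \displaystyle\sqrt\alpha\sum_{j<k}\|Z^{j+1}-Z^j\|\le C\Gamma$.

**Proof.** Define a norm on $\mathcal H$ by

$$\|A\|_\diamond:=\inf\Big\{\alpha^{-1/2}\|A_0\|+\sum_i\|L_i\|:\ A=A_0+\sum_iL_i\Big\},$$

where $A_0\in\mathcal H$ and the $L_i$ are finitely many matrices of rank at most $4s$. By (R),

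$$\|\mathcal QA\|\le\sqrt\alpha\|A\|_\diamond,\qquad\text{and hence}\qquad\|\mathcal PA\|_\diamond\le2\|A\|_\diamond. \tag{4.7}$$

The definition also shows that $\|A_\circ\|_\diamond\le\|A\|_\diamond$. For a matrix $A$, it shows that any $m\times n$ product $F_1AF_2$ or $F_1A^TF_2$ has $\diamond$-norm at most $\sigma_1(F_1)\sigma_1(F_2)\|A\|_\diamond$.

We claim that thin points $U,Y$ satisfy

$$\|S(U)-S(Y)\|_\diamond\le\tfrac18\|U-Y\|_\diamond+3\|U-Y\|. \tag{4.8}$$

It suffices to treat matrices. Let $\Pi$ be the scalar projection onto $[-1/6,1/6]$. The functions $t-\Pi(t)$ and $S(t)-S(\Pi(t))$ have Lipschitz constants $1$ and $2$. Both map thin matrices to matrices of rank at most $2s$. By Lemma 2.1,

$$\|\Pi(U)-\Pi(Y)\|_\diamond\le\|U-Y\|_\diamond+\|U-Y\|,$$

$$\|S(U)-S(Y)\|_\diamond\le\|S(\Pi(U))-S(\Pi(Y))\|_\diamond+2\|U-Y\|.$$

On the set $\sigma_1(A)\le1/6$ we have

$$S(A)=-\sum_{l\ge1}\binom{p/2-1}{l}(AA^T)^lA,$$

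with coefficients of modulus at most one. Telescoping each product shows that $S$ has $\diamond$-Lipschitz constant at most $\sum_{l\ge1}(2l+1)36^{-l}<1/8$ on this set. This proves (4.8).

Let $T^j:=S(Y^{j+1})-\vartheta_jS(Y^j)$. From (4.2) and $\mathcal QY^{j+1}=\vartheta_j\mathcal QY^j$ we obtain

$$Z^{j+1}-\vartheta_jZ^j=-\mathcal QT^j,\qquad V^{j+1}=\mathcal PT^j. \tag{4.9}$$

The point $U=Y+V=Y'/\vartheta$ is thin, and

$$T=[\vartheta g(U)-g(\vartheta U)]+\vartheta[S(U)-S(Y)].$$

By (2.2), the first bracket has Euclidean norm at most $4\beta\|g(U)\|\le8\beta\|g(Y)\|$. Its $\diamond$-norm is thus at most $8\sqrt\alpha\|g(Y)\|\le C\ell$. Together with (4.8), this gives

$$\|T^j\|_\diamond\le\tfrac14\|V^j\|_\diamond+C(\|V^j\|+\ell_j).$$

Here $\|V^0\|_\diamond\le\alpha^{-1/2}$, while $\|V^j\|_\diamond\le2\|T^{j-1}\|_\diamond$ for $j\ge1$ by (4.7) and (4.9). Summing and using (4.6), we get $\alpha\sum_{j<k}\|T^j\|_\diamond\le C\Gamma$. Finally, (4.7) and (4.9) give

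$$\sqrt\alpha\|Z^{j+1}-Z^j\|\le\alpha\|T^j\|_\diamond+2\beta\sqrt\alpha\|g(Y^j)\|\le\alpha\|T^j\|_\diamond+C\alpha\ell_j,$$

and the assertion follows from (4.6). □

### 4.3 The envelope inequality

Define

$$D^j:=h(Y^j)-g(Y^j),\qquad R^j:=h(Y^j)-Z^j=D^j-V^j.$$

A very large singular value of $Y^j$ contributes almost nothing to $g(Y^j)$, but it contributes the fixed amount $g(t_*)$ to $h(Y^j)$. Thus $\|R^j\|^2$ can be used to count such singular values. The following estimate holds however the singular vectors move.

**Lemma 4.3** *For $j<k$,*

$$\|R^{j+1}\|^2\le\|R^j\|^2+2\sqrt{2s\alpha}\,\|Z^{j+1}-Z^j\|+C\alpha\ell_j^2.$$

**Proof.** Put $J:=h(Y')-h(Y)$. If $y_i>t_*$, then $u_i^Th(Y_\circ)v_i=g(t_*)\ge\sigma_1(h(Y'))$. Therefore

$$u_i^TJ_\circ v_i\le0\qquad\text{whenever }y_i>t_*.$$

Both $D$ and $Y_+:=\sum_{y_i>t_*}y_iu_iv_i^T$ are nonnegative combinations of these matrices $u_iv_i^T$. Hence $\langle D,J\rangle\le0$ and $\langle Y_+,J\rangle\le0$. The remainder $Y_-:=Y-Y_+$ satisfies $\|Y_-\|\le(1+t_*^2)\|g(Y)\|$.

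Since $Y'-Y=\vartheta V+(\vartheta-1)Y$, Lemma 2.1 applied to $h$ gives

$$\|J\|^2\le\vartheta\langle V,J\rangle+2\beta\|Y_-\|\|J\|.$$

As $1\le\vartheta\le4/3$, we have $\langle V,J\rangle\ge\frac34\|J\|^2-2\beta\|Y_-\|\|J\|$. It follows that

$$\begin{aligned}\|R+J\|^2&=\|R\|^2+2\langle D-V,J\rangle+\|J\|^2\\&\le\|R\|^2-\tfrac12\|J\|^2+4\beta\|Y_-\|\|J\|\\&\le\|R\|^2+8\beta^2\|Y_-\|^2\ \le\ \|R\|^2+C\alpha\ell^2 .\end{aligned}$$

Next, $R+J=R'+(Z'-Z)$, and $Z'-Z$ lies in the range of $\mathcal Q$. Thus

$$\|R'\|^2\le\|R+J\|^2+2\|\mathcal QR'\|\,\|Z'-Z\|.$$

Because $\mathcal QV'=0$, we have $\mathcal QR'=\mathcal QD'$. Since $Y'$ is thin, $D'$ is a matrix of rank at most $2s$ with singular values at most one. By (R), $\|\mathcal QD'\|\le\sqrt{2s\alpha}$, which proves the lemma. □

### 4.4 Global convergence

**Theorem 4.1** *There are $\gamma_0,C_0,C>0$, depending only on $p$ and $K$, with the following property. Suppose that (R) holds, that $\beta=\gamma\alpha$ with $0<\gamma\le\gamma_0$, and that*

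$$s\ge C_0\min\Big\{\frac{\hat r}{\gamma^2},\ \frac r\alpha\Big\}.$$

*Then, for every initial pair allowed in Step 0:*

(1) *For every $k$ with $\epsilon_k\ge\xi\sqrt{\alpha/r}$,*

$$\epsilon_{k+1}\le(1-\beta/4)\epsilon_k\qquad\text{and}\qquad\|X^k-M\|\le\frac{C\sqrt r}{\alpha}\,\epsilon_k.$$

(2) *If $z=0$, then $X^k\to M$ linearly. Moreover, $\|X^k-M\|=O(\epsilon_k^{2-p})$ as $k\to\infty$, and for large $k$ exactly $r$ singular values of $X^k$ exceed $\epsilon_k$.*

(3) *If $z\ne0$ and $\epsilon_0\ge\xi\sqrt{\alpha/r}$, the last iterate covered by (1) satisfies $\|X^k-M\|\le C\xi/\sqrt\alpha$.*

*The same conclusions hold for the prescribed sequence $\epsilon_k=(1-\beta)^k\epsilon_0$.*

**Proof.** (1) The hypothesis implies $s\ge C_0r$. Since $\|Y^0\|\le1$, the point $Y^0$ is thin if $C_0\ge18$. Suppose that (4.4) holds for some $k$. Then (4.3), Lemma 3.1(1) and (4.6) give both inequalities in (1). It remains to show that $Y^{k+1}$ is thin. The constants in the preceding lemmas do not depend on $C_0$.

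By (2.6),

$$\Big(\sum_{i\le s}\sigma_i(Z^k)^2\Big)^{1/2}\le\sqrt\alpha\|g(Y^k)\|\le C\sqrt r. \tag{4.10}$$

Hence $\sigma_s(Z^k)\le1/16$ for large $C_0$. We claim that also $\sigma_s(Y^k)\le1/16$.

Suppose first that $s\ge C_0\Gamma^2$. Sum the inequality of Lemma 4.3, and use $\|R^0\|\le2$, Lemma 4.2 and (4.6). This gives

$$\|R^k\|^2\le4+C\sqrt s\,\Gamma+C\sqrt r\,\Gamma\le C\sqrt s\,\Gamma .$$

Since $h(Y^k)=R^k+Z^k$ and $h$ is nondecreasing, Mirsky's inequality and (4.10) yield

$$h(\sigma_s(Y^k))\le\frac{\|R^k\|+C\sqrt r}{\sqrt s}\le CC_0^{-1/4}.$$

For large $C_0$ the right side is less than $h(1/16)$, and the claim follows.

Suppose instead that $s\ge C_0r/\alpha$. Then the claim follows for large $C_0$ from $(s-r)\phi(\sigma_s(Y^k))\le B_k\le Cr/\alpha$.

In both cases, (4.2), Weyl's inequality and $0\le S(t)\le t$ give

$$\sigma_{2s}(Y^{k+1})\le\tfrac43\big(\sigma_s(Y^k)+\sigma_s(Z^k)\big)\le\tfrac16.$$

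This completes the induction.

(2) When $z=0$, part (1) applies to every $k$ and gives linear convergence. By (3.1), $\eta_k\le\sqrt r\,(\alpha\sigma_r(M))^{p-1}\epsilon_k^{1-p}$. Put $a_k:=\ell_k/\epsilon_k^{1-p}$. Then (4.5) gives

$$a_{k+1}\le(1+2\beta)\big[(1-c\alpha)a_k+\alpha\sqrt r\,(\alpha\sigma_r(M))^{p-1}\big].$$

If $\gamma_0\le c/4$, the sequence $a_k$ is bounded. Lemma 3.1(1) yields $\|X^k-M\|=O(\epsilon_k^{2-p})$. In particular, $\sigma_{r+1}(X^k)=o(\epsilon_k)$, while $\sigma_r(X^k)\to\sigma_r(M)>0$.

(3) By (1), a last such index exists. It satisfies $\epsilon_k\le\frac43\epsilon_{k+1}<\frac43\xi\sqrt{\alpha/r}$. Insert this in (1).

Finally, the rule for $\epsilon$ was used only through (4.3) and $1\le\vartheta_k\le1+2\beta$. The prescribed sequence satisfies both. □

## 5. An Application to the Matrix Sensing Problem

### 5.1 Restricted isometries and Gaussian measurements

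**Corollary 5.1** *Let $\mathcal A$ have the RIP of order $4s\le m$ with constant $\delta<1$. There are $c,C>0$, depending only on $p$ and $\delta$, such that the method with $\mu=m/s$ and $\beta=cs/m$ has the following properties for every $M\neq0$ with $\hat r\le s/C$ and every $X^0$.*

(1) *If $b=\mathcal A(M)$ and $t>0$, then $\|X^k-M\|\le t$ for all $k\ge C\frac ms\log(2+m\epsilon_0/t)$.*

(2) *If $b=\mathcal A(M)+z$ with $0<\|z\|\le\epsilon_0$, then the iterate in Theorem 4.1(3) satisfies $\|X^k-M\|\le C\|z\|$.*

**Proof.** Every matrix is a sum of $\lceil m/4s\rceil$ mutually orthogonal matrices of rank at most $4s$. By the RIP and the Cauchy–Schwarz inequality, $\mathcal A\mathcal A^*\preceq2\lceil m/4s\rceil I\preceq\mu I$. Therefore

$$\frac{1-\delta}{2\mu}\|L\|^2\le\|\mathcal QL\|^2\le\frac2\mu\|L\|^2\qquad\text{if }\operatorname{rank}L\le4s.$$

So (R) holds with $\alpha=2s/m$ and $K=4/(1-\delta)$, and $\xi/\sqrt\alpha\le\|z\|$. Apply Theorem 4.1 with $\gamma=\gamma_0$. □

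The parameters $\mu$ and $\beta$ do not depend on the rank or the spectrum of $M$.

**Corollary 5.2** *Let $\mathcal A$ consist of $q\le mn$ measurements with independent standard Gaussian entries. There are $c_p,C_p>0$ and absolute constants $c',C'>0$ such that the following holds with probability at least $1-C'e^{-c'q}$. The method with $\mu=0$ and $\beta=c_pq/(mn)$ converges linearly to $M$ from every feasible $X^0$, simultaneously for all $M\ne0$ with*

$$q\ge C_p\,n\min\{r\log_2 2\kappa,\ r^2,\ \sqrt{mr}\}.$$

**Proof.** On matrices, $\mathcal Q$ projects onto a uniformly random subspace of dimension $q$. For fixed $L$ and $t\in(0,1)$, the probability that $\frac{mn}q\|\mathcal QL\|^2$ differs from $\|L\|^2$ by more than $t\|L\|^2$ is at most $2e^{-c(t)q}$ [18, Lemma 2.2].

By [3, Theorem 2.3], an ensemble with this concentration property has the RIP of order $j$ with constant $1/2$, with probability at least $1-C'e^{-c'q}$, whenever $q\ge Dnj$. Here $D\ge1$ is absolute. Thus (R) holds with

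$$s=\lfloor q/(4Dn)\rfloor,\qquad\alpha=\min\{1,\ 3q/(2mn)\},\qquad K=3.$$

Take $c_p=\gamma_0$, so that $\beta/\alpha\in[2\gamma_0/3,\gamma_0]$. Theorem 4.1 and (1.3) give the result. □

### 5.2 The speed of the smoothing variable

Theorem 4.1 reduces $\epsilon$ at a relative rate of order $\alpha$. A substantially faster rate fails, even at rank one and for arbitrarily large $\epsilon_0$.

**Theorem 5.1** *Assume (R) with $\mu=0$ and $z=0$. Let $M$ have rank one and $\|M\|=1$, and let $X^0=\mathcal QM$ be the solution of least norm. Run the update of $X$ in (4.1) with any positive sequence satisfying $\epsilon_{k+1}\le(1-\beta)\epsilon_k$, where $0<\beta<1$. Then, for an absolute constant $C$,*

$$\sup_k\sigma_1(X^k)\le C\frac\alpha\beta\log(2+\alpha m).$$

*In particular, if $\beta\ge2C\alpha\log(2+\alpha m)$, then $\|X^k-M\|\ge1/2$ for all $k$.*

**Proof.** The recursion in (4.2) still holds. By (2.5) and $\Phi(\vartheta Y)\le\vartheta^2\Phi(Y)$, the numbers $\epsilon_k^2\Phi(Y^k)$ are nonincreasing. Hence

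$$\epsilon_k^2\|g(Y^k)\|^2\le2\epsilon_0^2\Phi(Y^0)\le\|X^0\|^2\le\alpha.$$

Also $\|g(Y^k)\|\le\sqrt m$. Put $x_k:=\sigma_1(X^k)$. From (2.6), (4.2) and $S(t)\le\min\{t,t^3\}$ we obtain

$$x_0\le\alpha,\qquad x_{k+1}\le\min\{x_k,\ x_k^3/\epsilon_k^2\}+\min\{\alpha,\ \sqrt{\alpha m}\,\epsilon_k\}.$$

While $\epsilon_k\ge3\alpha$, induction gives $x_{k+1}\le2\alpha$. The total increase afterwards is at most

$$\alpha\sum_{j\ge0}\min\{1,\ 3\sqrt{\alpha m}\,(1-\beta)^j\}\le C\frac\alpha\beta\log(2+\alpha m).\qquad\square$$

For $q$ of order $n$, the product $\alpha m$ is bounded. The rate in Corollary 5.2 is then optimal for this iteration up to a constant factor.

## 6. Concluding Remarks

We have shown that a majorization method with a variable smoothing parameter recovers low rank matrices globally for every $p\in(0,1)$, under a restricted isometry condition that does not deteriorate with the dimension. The smoothed problems may have spurious local minimizers, but the envelope inequality keeps the iterates in a region where an error bound holds.

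Two questions remain open. First, we do not know whether $\hat r$ can always be replaced by $r$, as it can for the convex model (1.1). Theorem 4.1 gives this when $\kappa$ is bounded or $\alpha$ is bounded below. Second, entry sampling does not satisfy (R), so matrix completion is not covered. Treating it by this method would also require a proof that the leading singular vectors of the iterates stay incoherent.
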